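\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\transp}{\mathsf T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Size and Strength of Relaxations for Packing Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a relaxation of a linear program with complementarity constraints must be to guarantee a prescribed optimality gap, as a function of the conflict graph. We treat packing instances: a nonnegative objective is maximized over a down-closed polytope, which may be described with auxiliary variables, and each node of the conflict graph controls a group of variables. Relaxations may depend on everything but the objective. For each graph on $n$ nodes and each ratio $\alpha>1$ we define a number $\tau$ by a quadratic program. Branching on neighborhoods gives a linear relaxation with ratio $\alpha$ that is at most $\exp(O((\tau+1)\log^2 n))$ times as large as the instance. Conversely, for fixed $1\le\beta<\alpha$, the same graph carries a packing instance of polynomial size for which every linear or semidefinite relaxation with ratio $\beta$ has size $\exp(\Omega(\tau))$. This determines, for every class of conflict graphs, the threshold for the worst-case ratio of relaxations of quasi-polynomial size. For a hereditary class of perfect graphs, the threshold is an integer or infinite, and the only obstruction is a large family of independent SOS1 constraints.
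\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{linear program with complementarity constraints} (LPCC) is a problem
\begin{align}
\label{LPCC}
\tag{LPCC}
\begin{split}
\text{maximize} \quad & \pmb a^\transp \pmb x+\pmb b^\transp \pmb y\\
\text{subject to} \quad & A\pmb x+B\pmb y\le \pmb d,\qquad \pmb y\in[0,1]^n,\\
& y_i\cdot y_j=0\quad \forall \{i,j\}\in E.
\end{split}
\end{align}
The last line says that the support of $\pmb y$ is a stable set of the \emph{conflict graph} $G=([n],E)$. We assume that $G$ is simple and $n\ge2$, and we write $\delta(i)$ for the set of neighbors of $i$.

Del Pia, Linderoth and Zhu \cite{DLZ}, generalizing work of Nguyen et al.~\cite{NRT}, built extended relaxations of \eqref{LPCC} from the \emph{neighborhood disjunction}
\begin{equation}
\label{eq:disj}
y_i=0\qquad\text{or}\qquad y_j=0\quad\forall j\in\delta(i).
\end{equation}
They added cutting planes and measured the remaining optimality gap, which varied widely with the conflict graph. Their experiments raise two questions. Given a conflict graph and a target gap, how large must a relaxation be? And can another construction, such as a semidefinite program, do much better than \eqref{eq:disj}? We answer both for the worst case over packing instances, up to a polylogarithmic factor in the exponent of the size.

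A \emph{packing instance on $G$} consists of a finite set $J$, a map $o:J\to[n]$ that gives each variable an \emph{owner}, and a nonempty polytope $K\subseteq[0,1]^J$ that is down-closed, meaning that $\pmb 0\le\pmb w'\le\pmb w\in K$ implies $\pmb w'\in K$. The polytope is given as the projection of a linear system with $M\ge1$ inequalities, and $M$ is the \emph{size} of the instance. For $\pmb c\ge\pmb 0$, the problem is to maximize $\pmb c^\transp\pmb w$ over
\[
K^\perp:=\big\{\pmb w\in K\mid \{o(j)\mid w_j>0\}\text{ is a stable set of }G\big\}.
\]
This is an LPCC with conflict graph $G$: set $y_i=|J|^{-1}\sum_{o(j)=i}w_j$, and let $\pmb x$ consist of $\pmb w$ and the auxiliary variables. An example with one variable per node is the continuous multi-dimensional knapsack problem with conflicts of \cite{DLZ}.

A \emph{semidefinite relaxation of size $s$} is a set
\[
R=\{\pmb w\mid \exists\,\pmb\xi:\ (\pmb w,\pmb\xi)\in\mathcal A,\ \Lambda(\pmb w,\pmb\xi)\succeq0\}\supseteq K^\perp,
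\]
where $\mathcal A$ is an affine space and $\Lambda$ is an affine map into the symmetric $s\times s$ matrices. It is \emph{linear} if $\Lambda$ is diagonal, in which case $s$ counts inequalities. The relaxation has \emph{ratio} $\alpha$ if
\[
\sup\{\pmb c^\transp\pmb w\mid\pmb w\in R\}\le\alpha\cdot\max\{\pmb c^\transp\pmb w\mid\pmb w\in K^\perp\}\qquad\forall\,\pmb c\ge\pmb 0,
\]
that is, if its optimality gap never exceeds $\alpha-1$.

One graph parameter governs the size needed for a given ratio. For a probability vector $\pmb p$ on $[n]$, let
\[
e(\pmb p):=\sum_{i\in[n]}p_i\cdot\pmb p(\delta(i))
\]
be the probability that two independent samples from $\pmb p$ are adjacent. For $\alpha>1$, let $\D_\alpha$ be the set of probability vectors with $\pmb p(F)\le1/\alpha$ for every stable set $F$. We define
\[
\tau_\alpha(G):=\max\{1/e(\pmb p)\mid\pmb p\in\D_\alpha\},
\]
with $\tau_\alpha(G):=0$ if $\D_\alpha$ is empty. Thus $\tau_\alpha(G)$ is large when the nodes can be weighted so that conflicts are rare and yet no stable set is heavy. We prove two bounds, valid for every graph.
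\begin{itemize}
\item Every packing instance of size $M$ on $G$ has a linear relaxation with ratio $\alpha$ and size at most $(M+1)(n+1)^{\tau_\alpha(G)\ln n+1}$. It uses only the disjunctions \eqref{eq:disj} (Theorem~\ref{thm:upper}).
\item For $0<\varepsilon\le1-1/\alpha$, there is a packing instance of size $(n/\varepsilon)^{O(1)}$ on $G$ for which every semidefinite relaxation with ratio $(1-\varepsilon)\alpha$ has size at least $\exp(\Omega(\varepsilon^7\alpha^{-4}\tau_\alpha(G)))$ (Theorem~\ref{thm:lower}).
\end{itemize}
The hard instances have auxiliary variables and many variables per node. We do not claim the lower bound for the narrower class of multi-dimensional knapsack problems with conflicts.

An exact formulation of $\conv(K^\perp)$ follows from disjunctive programming \cite{Balas}, with one term per maximal stable set. Balas and Yu \cite{BY} showed that there are polynomially many such sets when induced matchings have bounded size. This count does not determine the cost of approximation: a perfect matching has $2^{n/2}$ maximal stable sets, although $K$ itself has ratio $2$. Branching on \eqref{eq:disj} is used in the solver of Fischer and Pfetsch \cite{FP}. In combinatorics it underlies the container method of Kleitman and Winston \cite{KW}, from which we take the way of counting leaves. The closest covering result that we know is due to Chudnovsky et al.~\cite{CEL}. In complementary form, it shows that in a hereditary class excluding some disjoint union of cliques, the stable sets are covered by quasi-polynomially many sets of polylogarithmic clique number. We need instead to control the fractional chromatic number without any loss, and we do so with a maximum-entropy branching rule. Fractional colorings were used to bound gaps of packing programs, in the setting of sparse cuts, by Dey et al.~\cite{DMW}.

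Lower bounds on the size of relaxations go back to Yannakakis \cite{Yan} and Fiorini et al.~\cite{FMPTW}. For constraint satisfaction problems, general relaxations have been compared with the standard hierarchies in \cite{CLRS,KMR,LRS}. For stable set problems, lower bounds are known on specially constructed graphs \cite{BFPS} and on random graphs \cite{BFP}. Exponential semidefinite lower bounds, including bounds for approximations, were recently obtained in \cite{OAI,KL,BI}. In our setting the graph is arbitrary and given in advance, and the lower bound must reach the ratio that branching attains on that same graph. The new ingredient is a construction that turns any vector in $\D_\alpha$ into a hard packing instance.

Section~\ref{sec:upper} presents the branching relaxation and an explicit variant of it. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:classes} applies the two bounds to classes of conflict graphs, including 1-regular and perfect graphs, and Section~\ref{sec:conclusion} lists open questions.

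\textit{Notation.}
Vectors are in bold, and $\pmb p(U):=\sum_{i\in U}p_i$. We write $G[U]$ for the subgraph induced by $U$, and $tH$ for the disjoint union of $t$ copies of a graph $H$. The complete graph on $q$ nodes is $\mathrm K_q$. The fractional chromatic number $\chi_f(G)$ is the least total weight of a nonnegative weighting of the stable sets that covers each node at least once. For $U\subseteq[n]$ we set $K_U:=\{\pmb w\in K\mid w_j=0\text{ whenever }o(j)\notin U\}$. The Frobenius norm is $\|\cdot\|_F$.

\section{A branching-based extended relaxation}
\label{sec:upper}

In this section we branch on \eqref{eq:disj} until the remaining graph has small fractional chromatic number.

\begin{definition}
A \emph{branching tree} of $G$ is a rooted binary tree labeled by subsets of $[n]$. The root has label $[n]$, and the children of an inner vertex with label $U$ have labels $U\setminus\{i\}$ (left) and $U\setminus\delta(i)$ (right), for some $i\in U$. For a packing instance, the \emph{relaxation of the tree} is the convex hull of the sets $K_U$ over all leaf labels $U$.
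\end{definition}

A stable set contained in a label is contained in the label of one of the children, so this convex hull contains $K^\perp$. Balas' formulation \cite{Balas} describes it with $M+1$ inequalities per leaf. The next lemma bounds its ratio.

\begin{lemma}
\label{lem:round}
If $\pmb w\in K_U$ and $\pmb c\ge\pmb0$, then $\pmb c^\transp\pmb w\le\chi_f(G[U])\cdot\max\{\pmb c^\transp\pmb w'\mid\pmb w'\in K^\perp\}$.
\end{lemma}

\begin{proof}
Let $(\lambda_F)$ be an optimal fractional coloring of $G[U]$. Obtain $\pmb w^F$ from $\pmb w$ by setting to zero the variables whose owner is outside $F$. Then $\pmb w^F\in K^\perp$ because $K$ is down-closed, and $\pmb w\le\sum_F\lambda_F\pmb w^F$.
\end{proof}

\begin{observation}
\label{obs:tau}
Let $\alpha>1$. If no vector of $\D_\alpha$ is supported in $U$, then $\chi_f(G[U])<\alpha$. Moreover, $\tau_\alpha(G)\le n(1-1/\alpha)^{-2}$.
\end{observation}

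\begin{proof}
By duality, $\chi_f(G[U])$ is the maximum of $\pmb z(U)$ over all $\pmb z\ge\pmb 0$ supported in $U$ with $\pmb z(F)\le1$ for every stable set $F$. If the maximum is at least $\alpha$, then $\pmb z/\pmb z(U)\in\D_\alpha$ for an optimal $\pmb z$.

For the second claim, let $\pmb p\in\D_\alpha$ and $Z:=\{i\mid\pmb p(\delta(i))\ge p_i\}$. The complement of $Z$ is stable, so $\pmb p(Z)\ge1-1/\alpha$. Hence $e(\pmb p)\ge\sum_{i\in Z}p_i^2\ge(1-1/\alpha)^2/n$.
\end{proof}

Let $\D$ be any compact convex set of probability vectors on $[n]$, and let $\D(U)$ be the set of its members that are supported in $U$. If $\D(U)\ne\emptyset$, let $\pmb p^U$ maximize the entropy $-\sum_ip_i\ln p_i$ over $\D(U)$, and let $\eta(U)\in[0,\ln n]$ be the maximum. The following is a consequence of Csisz\'ar's inequality for information projections \cite{Csi}.

\begin{lemma}
\label{lem:entropy}
If $U'\subseteq U$ and $\D(U')\ne\emptyset$, then $\eta(U')\le\eta(U)-\pmb p^U(U\setminus U')$.
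\end{lemma}

\begin{proof}
Let $\pmb p=\pmb p^U$ and $\pmb q=\pmb p^{U'}$. The segment from $\pmb p$ to $\pmb q$ lies in $\D(U)$, so the derivative of the entropy at $\pmb p$ along it is not positive. This derivative would be $+\infty$ if $q_i>0=p_i$ for some $i$. Hence the support of $\pmb q$ lies in that of $\pmb p$, and $-\sum_i(q_i-p_i)\ln p_i\le0$. Together with Jensen's inequality, this gives
\[
\eta(U)-\eta(U')\ge\sum_{i:\,q_i>0}q_i\ln\frac{q_i}{p_i}\ge-\ln\pmb p(U')\ge\pmb p(U\setminus U').\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:tree}
Let $\tau\ge0$, and suppose that $\tau\cdot e(\pmb p)\ge1$ for all $\pmb p\in\D$. Then $G$ has a branching tree with at most $(n+1)^{\tau\ln n+1}$ leaves in which every leaf label $U$ satisfies $\D(U)=\emptyset$.
\end{proposition}

\begin{proof}
We stop at $U$ if $\D(U)=\emptyset$. Otherwise $e(\pmb p^U)\ge1/\tau$, so some $i\in U$ has $\pmb p^U(\delta(i))\ge1/\tau$, and we branch on $i$. Both children have smaller labels, so the depth is at most $n$.

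By Lemma~\ref{lem:entropy}, a step to a right child either reaches a leaf or lowers $\eta$ by at least $1/\tau$. A path from the root therefore has at most $\tau\ln n+1$ right steps. A leaf is determined by the positions of the right steps on its path, and there are at most $(n+1)^{\tau\ln n+1}$ choices for these.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every graph $G$ and every $\alpha>1$, there is a branching tree with at most $(n+1)^{\tau_\alpha(G)\ln n+1}$ leaves whose relaxation has ratio $\alpha$ for every packing instance on $G$. For an instance of size $M$, this is a linear relaxation of size at most $(M+1)(n+1)^{\tau_\alpha(G)\ln n+1}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:tree} to $\D_\alpha$, and then use Observation~\ref{obs:tau} and Lemma~\ref{lem:round}.
\end{proof}

\subsection{An explicit hierarchy}

The tree of Theorem~\ref{thm:upper} depends only on $G$ and $\alpha$, but building it requires optimization over $\D_\alpha$. This can be avoided at the price of a larger exponent.

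Fix an integer $r\ge1$ and let $\ell:=\lceil24r\ln(2n)\rceil$. For a sequence $\sigma\in[n]^\ell$, let $Z(\sigma)$ be the set of nodes adjacent to at least $\ell/(4r)$ entries of $\sigma$. Define $\C_0(U):=K_U$ and
\[
\C_{j+1}(U):=\bigcap_{\sigma\in[n]^\ell}\conv\Big(\C_j(U\setminus Z(\sigma))\ \cup\bigcup_{i\in Z(\sigma)}\C_j(U\setminus\delta(i))\Big).
\]

\begin{proposition}
\label{prop:explicit}
For a packing instance of size $M$ and $j=\lfloor8r\ln n\rfloor+1$, the set $\C_j([n])$ is a linear relaxation of size at most $M\exp(O(r^2\log^3n))$. It has ratio $\alpha$ for every $\alpha>1$ with $\tau_\alpha(G)\le r$.
\end{proposition}

\begin{proof}
A stable set either misses $Z(\sigma)$ or misses $\delta(i)$ for some $i\in Z(\sigma)$. By induction, $K^\perp\cap K_U\subseteq\C_j(U)\subseteq K_U$ for all $j$ and $U$. Balas' formulation gives sizes $M_{j+1}\le n^\ell(n+1)(M_j+1)$, and the size bound follows.

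Let $\D=\D_\alpha$. We show by induction on $j$ that if $\D(U)=\emptyset$ or $\eta(U)<j/(8r)$, then $\C_j(U)$ lies in the convex hull of the sets $K_{U'}$ with $\D(U')=\emptyset$. By Observation~\ref{obs:tau} and Lemma~\ref{lem:round}, this proves the proposition.

The case $\D(U)=\emptyset$ is clear. Otherwise $j\ge1$. Draw the entries of $\sigma$ independently from $\pmb p=\pmb p^U$. By Chernoff's bounds, a node $i$ with $\pmb p(\delta(i))\ge1/(2r)$ lies outside $Z(\sigma)$ with probability at most $\exp(-\ell/(16r))$. A node with $\pmb p(\delta(i))<1/(8r)$ lies in $Z(\sigma)$ with probability at most $\exp(-\ell/(24r))$. Both bounds are at most $1/(2n)$, so for some $\sigma$ neither event occurs at any node. For this $\sigma$ we have $1/r\le e(\pmb p)\le\pmb p(Z(\sigma))+1/(2r)$. Hence every term of its disjunction removes from $U$ a set of mass at least $1/(8r)$. By Lemma~\ref{lem:entropy}, the inductive hypothesis applies to every term.
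\end{proof}

\section{Lower bounds in extended space}
\label{sec:lower}

In this section we prove the converse of Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. For every graph $G$, every $\alpha>1$ and every $0<\varepsilon\le1-1/\alpha$, there is a packing instance on $G$ of size at most $(n/\varepsilon)^{\kappa_1}$ for which every linear or semidefinite relaxation with ratio $(1-\varepsilon)\alpha$ has size at least
\[
\exp\big(\kappa_2\,\varepsilon^7\alpha^{-4}\,\tau_\alpha(G)\big).
\]
\end{theorem}

We first show that a small relaxation cannot certify that a random set contains no member of a well-spread family. We then realize such a family by feasible points of a packing instance on $G$.

\subsection{Factorizations and random objectives}
\label{sec:psd}

The argument here follows the pseudo-density method of Lee et al.~\cite{LRS}. The pseudo-density is a truncated planted density, as in \cite{BHKKMP,HKPRSS,BR}. Exponential semidefinite bounds of this general kind appear in \cite{OAI,KL,BI}, and we claim no priority for the technique. We give a full proof of the version that we need.

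The starting point is the standard factorization lemma \cite{Yan,FMPTW,GPT}.

\begin{lemma}
\label{lem:factor}
Let $R$ be a semidefinite relaxation of size $s$. There are positive semidefinite matrices of order $s+1$, a matrix $Y_{\pmb w}$ for each $\pmb w\in R$ and a matrix $X_f$ for each affine function $f$ that is nonnegative on $R$, such that $f(\pmb w)=\tr(X_fY_{\pmb w})$.
\end{lemma}

\begin{proof}
Fix a lift $(\pmb w,\pmb\xi)$ of each $\pmb w\in R$, and let $Y_{\pmb w}$ have diagonal blocks $1$ and $\Lambda(\pmb w,\pmb\xi)$. Slater's condition holds relative to the smallest face of the semidefinite cone that contains all feasible values of $\Lambda$. Conic duality in this face gives $a\ge0$ and $X\succeq0$ with $f=a+\tr(X\Lambda)$ on the feasible set. Let $X_f$ have diagonal blocks $a$ and $X$.
\end{proof}

Let $\Omega$ be a finite set and $N\ge64$ an integer. Let the random set $W\subseteq\Omega$ contain each element independently with probability $1/N$. Define
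\[
\psi_i(W):=N\cdot\mathbf 1\{i\in W\}-1,\qquad\psi_I:=\prod_{i\in I}\psi_i\quad(I\subseteq\Omega).
\]
The $\psi_I$ form an orthogonal basis of the functions of $W$, and $\Ex\psi_I^2=(N-1)^{|I|}$. For $u\ge0$, let $(\T_uf)(W)$ be the expected value of $f(W')$, where $W'$ arises from $W$ by resampling each element independently with probability $1-e^{-u}$. The operators $\T_u$ form a self-adjoint semigroup, preserve expectations, and satisfy $\T_u\psi_I=e^{-u|I|}\psi_I$. They act entrywise on matrix-valued functions. For such a function $Z$ we write $\|Z\|^2:=\Ex\|Z(W)\|_F^2$.

After a little noise, a positive semidefinite function is close to a sum of averaged squares of smooth functions.

\begin{lemma}
\label{lem:smooth}
Let $X$ be a function of $W$ whose values are positive semidefinite $r\times r$ matrices of trace at most $1$. Let $t>0$, and let $h\ge1$ be an integer with $2^h\ge r$. Then
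\[
\T_{4h^2t}X=\sum_{j=1}^h\T_{u_j}\big[(\T_tV_j)^2\big]+X',
\]
where $u_j\ge0$, each $V_j$ has symmetric values and $\|V_j\|\le1$, and $X'$ has positive semidefinite values and $\Ex\tr X'\le2^{-h}$.
\end{lemma}

\begin{proof}
For a function $C$ with positive semidefinite values, let $\Ent(C):=-\Ex\tr(C\ln C)$. With $V=C^{1/2}$, the conditional variance $\T_t(V^2)-(\T_tV)^2$ is positive semidefinite. We claim that
\begin{equation}
\label{eq:klein}
\Ex\tr\big[\T_t(V^2)-(\T_tV)^2\big]\le\Ent(\T_tC)-\Ent(C).
\end{equation}
The scalar inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ implies Klein's inequality
\[
\|C_1^{1/2}-C_2^{1/2}\|_F^2\le\tr(C_1\ln C_1-C_1\ln C_2-C_1+C_2)
\]
for $C_1,C_2\succeq0$ with the range of $C_1$ inside that of $C_2$. Indeed, both sides are sums over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. Take $C_1=C(W')$ and $C_2=(\T_tC)(W)$, where $W'$ is the resampled set, and average over $W'$ and $W$. The right side becomes $\Ent(\T_tC)-\Ent(C)$. The left side is at least the left side of \eqref{eq:klein}, because the mean minimizes the expected squared distance. This proves the claim.

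Now let $C$ satisfy the hypothesis on $X$, and suppose that $a:=\Ex\tr C>2^{-h}$. Each $\T_uC$ has eigenvalues in $[0,1]$ and expected trace $a$. By the concavity of $-x\ln x$,
\[
0\le\Ent(\T_uC)\le a\ln(r/a)\le2ha.
\]
Hence $\Ent(\T_{(i+1)t}C)-\Ent(\T_{it}C)\le a/2$ for some $i\in\{0,\dots,4h-1\}$. With $V:=(\T_{it}C)^{1/2}$ and $u:=(4h-i-1)t$, we have
\[
\T_{4ht}C=\T_u\big[(\T_tV)^2\big]+C',\qquad C':=\T_u\big[\T_t(V^2)-(\T_tV)^2\big].
\]
Here $\|V\|^2=a\le1$. The function $C'$ again satisfies the hypothesis on $X$, and $\Ex\tr C'\le a/2$ by \eqref{eq:klein}. If $a\le2^{-h}$, we take $V=0$ and $C'=\T_{4ht}C$ instead. Starting from $C=X$ and applying this step $h$ times, each time to the previous remainder, proves the lemma.
\end{proof}

\begin{proposition}
\label{prop:spread}
Let $1\le d\le k\le N$ be integers. Let $S$ be a random $k$-element subset of $\Omega$ such that
\[
\Pr(I\subseteq S)\le N^{-25|I|}\qquad\text{whenever }|I|\le3d,
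\]
and let $\W$ be a family of subsets of $\Omega$ with $\Pr(W\in\W)\ge1/2$. Suppose that positive semidefinite $r\times r$ matrices satisfy
\[
\tr(X_WY_S)=k-1-|S\cap W|
\]
for all $W\in\W$ and all possible values of $S$. Then $r>N^d$.
\end{proposition}

\begin{proof}
Assume that $r\le N^d$. Let $\bar Y:=\Ex Y_S$. Replace $X_W$ by $\bar Y^{1/2}X_W\bar Y^{1/2}$ and $Y_S$ by $\bar Y^{-1/2}Y_S\bar Y^{-1/2}$, with the inverse taken on the range of $\bar Y$. The factorization is preserved, and now $\tr X_W=\Ex_S\tr(X_WY_S)\le k$ and $\Ex\tr Y_S\le r$. From here on we condition $S$ on the event $\tr Y_S\le2r$. This event has probability at least $1/2$, so
\begin{equation}
\label{eq:spread}
\Pr(I\subseteq S)\le N^{-24|I|}\qquad\text{whenever }|I|\le3d.
\end{equation}
Set $X_W:=0$ for $W\notin\W$. For $u\ge0$, define
\[
\Phi_S^u:=\sum_{I\subseteq S,\ |I|\le2d}e^{-u|I|}\psi_I.
\]
Then $\Phi_S^u=\T_u\Phi_S^0$ and $|\Phi_S^u|\le(1+k(N-1))^{2d}\le N^{4d}$. Let $u_0:=1/(2k)$. With $S$ and $W$ independent, we obtain contradictory bounds on
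\[
\Gamma:=\Ex\big[\Phi_S^{u_0}(W)\tr(X_WY_S)\big].
\]

\emph{Upper bound.} For $i\notin I$,
\[
\mathbf 1\{i\in W\}\cdot(a\psi_I+b\psi_{I\cup\{i\}})=\frac{a+(N-1)b}{N}\,(\psi_I+\psi_{I\cup\{i\}}).
\]
Multiplication by $\mathbf 1\{i\in W\}$ thus keeps all coefficients in $[0,1]$ if they start there. Therefore
\[
\Phi_S^{u_0}\cdot(k-1-|S\cap W|)=\sum_{I\subseteq S,\ |I|\le2d+1}a_{|I|}\psi_I,
\]
where the numbers $a_j$ do not depend on $S$, $|a_j|\le k$, and $a_0\le k-1-ke^{-u_0}\le-1/2$. Let $g(W)$ be the average of this function over $S$. Its mean is $a_0$. By \eqref{eq:spread} and $\sum_{|I|=j}\Pr(I\subseteq S)\le k^j$, its variance is
\[
\sum_{j=1}^{2d+1}a_j^2(N-1)^j\sum_{|I|=j}\Pr(I\subseteq S)^2\le k^2\sum_{j\ge1}(kN^{-23})^j\le2N^{-20}.
\]
Hence $\Gamma=\Ex[\mathbf 1\{W\in\W\}\,g(W)]\le-1/4+2N^{-10}<-1/5$.

\emph{Lower bound.} Let $h:=\lceil7d\log_2N\rceil\le N^2$ and $t:=1/(8kh^2)$. Then $4h^2t=u_0$ and $1/(2t)\le N^6$. Apply Lemma~\ref{lem:smooth} to $X/k$, and put $Z_j:=\T_tV_j$. By self-adjointness,
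\begin{equation}
\label{eq:Gamma}
\Gamma/k=\sum_{j=1}^h\Ex\big[\Phi_S^{u_j}\tr(Z_jY_SZ_j)\big]+\Ex\big[\Phi_S^0\tr(X'Y_S)\big].
\end{equation}
The last term is at least $-N^{4d}\cdot2r\cdot2^{-h}\ge-2N^{-2}$.

Fix $j$ and $S$. Write $Z:=Z_j=Z'+Z''$, where $Z''$ collects the terms $\psi_I$ with $|I\cap S|\ge d$ in the expansion of $Z$. The function $\tr(Z'Y_SZ')$ is nonnegative and is orthogonal to every $\psi_I$ with $I\subseteq S$ and $|I|>2d$. Consequently
\[
\Ex_W\big[\Phi_S^{u_j}\tr(Z'Y_SZ')\big]=\Ex_W\Big[\prod_{i\in S}(1+e^{-u_j}\psi_i)\cdot\tr(Z'Y_SZ')\Big]\ge0.
\]
We have $\tr(ZY_SZ)-\tr(Z'Y_SZ')=\tr(Z''Y_SZ)+\tr(Z'Y_SZ'')$ and $\|Z'\|\le\|Z\|\le1$. The Cauchy--Schwarz inequality then gives
\[
\Ex_W\big[\Phi_S^{u_j}\tr(ZY_SZ)\big]\ge-4rN^{4d}\,\|Z''\|.
\]
By \eqref{eq:spread}, $\Pr(|I\cap S|\ge d)\le\binom{|I|}{d}N^{-24d}$ for every $I\subseteq\Omega$. Since $Z=\T_tV_j$ does not depend on $S$ and $\|V_j\|\le1$, orthogonality yields
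\[
\Ex_S\|Z''\|^2\le N^{-24d}\max_{i\ge0}\Big\{e^{-2ti}\binom id\Big\}\le N^{-24d}(2t)^{-d}\le N^{-18d},
\]
where we used $(2ti)^d/d!\le e^{2ti}$. Each of the first $h$ terms in \eqref{eq:Gamma} is therefore at least $-4N^{-4d}$. It follows that $\Gamma\ge-6k/N^2\ge-6/N>-1/5$, a contradiction.
\end{proof}

\subsection{A hard instance on a given conflict graph}

Our instance is built on the linear relaxation of the densest subgraph problem. The objective selects a sparse random graph, and the feasible points of interest are copies of a denser graph, as in the comparison of planted and random graphs in \cite{BCCFV}. Each possible edge carries many variables, whose owners are sampled from a vector $\pmb p\in\D_\alpha$. Since $e(\pmb p)$ is small, a single copy meets few conflicts. Since $\pmb p\in\D_\alpha$, a solution that is spread over many edges keeps only about a $1/\alpha$ fraction of its value.

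The denser graph has to be locally sparse.

\begin{lemma}
\label{lem:graph}
For all integers $\Delta,d\ge1$ there is a graph $H$ with $n_0=96\Delta^2d$ nodes and $\Delta n_0$ edges in which any $j\le3d$ edges cover at least $j/2$ nodes.
\end{lemma}

\begin{proof}
Choose the edge set uniformly at random. Any $j$ given pairs are all edges with probability at most $(4\Delta/n_0)^j$. If the conclusion fails, then some set of $v\le3d/2$ nodes spans at least $2v$ edges. The probability of this is at most
\[
\sum_{1\le v\le3d/2}\Big(\frac{en_0}{v}\Big)^v\Big(\frac{ev}{4}\Big)^{2v}\Big(\frac{4\Delta}{n_0}\Big)^{2v}
=\sum_{1\le v\le3d/2}\Big(\frac{e^3\Delta^2v}{n_0}\Big)^v\le\sum_{v\ge1}\Big(\frac{e^3}{64}\Big)^v<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau:=\tau_\alpha(G)$ and $\gamma:=\varepsilon/5$, and set
\[
N:=\Big\lceil\frac{16n^2}{\varepsilon^2}\Big\rceil,\quad
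Q:=N^{52},\quad
L:=\Big\lceil\frac{9\alpha\ln Q}{\gamma^2}\Big\rceil,\quad
\Delta:=\Big\lceil\frac{104\alpha}{\gamma}\Big\rceil,\quad
\theta:=\frac{\gamma^2\tau}{384\Delta^3L}.
\]
We have $N\ge64$ and $2n\le\sqrt N$, and $\tau\le N$ by Observation~\ref{obs:tau}. We construct an instance for which every relaxation with ratio $(1-\varepsilon)\alpha$ has size $s\ge N^{\theta/2}$. This suffices, because $\theta\ln N$ is at least an absolute constant times $\varepsilon^7\alpha^{-4}\tau$.

If $\theta<1$, let $K$ be the unit cube of dimension $(N+1)^2$, with one owner for all variables. The functions $\alpha-w_j$ are nonnegative on the relaxation, and their values at the unit vectors form a nonsingular matrix. Lemma~\ref{lem:factor} bounds its rank by $(s+1)^2$, so $s\ge N$.

From now on let $d:=\lfloor\theta\rfloor\ge1$. Let $\pmb p\in\D_\alpha$ satisfy $e(\pmb p)=1/\tau$; its existence implies $\alpha\le n$. Take $H$ from Lemma~\ref{lem:graph}, with $n_0$ nodes and $m:=\Delta n_0$ edges. Then
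\begin{equation}
\label{eq:mL}
mL\le\gamma^2\tau/4,\qquad n_0\le m\le N.
\end{equation}

\emph{The polytope.} Let $\Omega$ be the set of unordered pairs of distinct elements of $[Q]$, and let $J:=\Omega\times[L]$. Let $K$ be the projection onto $\pmb w$ of the system
\begin{equation}
\label{eq:K}
\begin{gathered}
0\le w_{\omega,l}\le x_\omega\le z_i\le1\qquad\forall\,\omega\in\Omega,\ i\in\omega,\ l\in[L],\\
\sum_{\omega\in\Omega}x_\omega\le m,\qquad\sum_{i\in[Q]}z_i\le n_0.
\end{gathered}
\end{equation}
This polytope is down-closed, and the system has $O(Q^2L)=(n/\varepsilon)^{O(1)}$ variables and inequalities.

\emph{The owners.} Draw the owners $o(\omega,l)$ independently from $\pmb p$. For a stable set $F$, call $\omega$ \emph{$F$-rich} if more than $(1+\gamma)L/\alpha$ of its variables have their owner in $F$. Since $\pmb p(F)\le1/\alpha$, Chernoff's bound shows that this has probability at most $\exp(-\gamma^2L/(3\alpha))\le Q^{-3}$, independently for different $\omega$. By a union bound over $F$ and over sets of $n$ pairs, the following property fails with probability at most $2^nQ^{2n}Q^{-3n}\le1/4$.
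\begin{itemize}
\item[(a)] For every stable set $F$, fewer than $n$ pairs are $F$-rich.
\end{itemize}

Let $S_0\subseteq\Omega$ be the image of the edge set of $H$ under a uniformly random injection of its nodes into $[Q]$. Call a variable in $S_0\times[L]$ \emph{blocked} if its owner is adjacent to the owner of another variable in $S_0\times[L]$. Call $\omega\in S_0$ \emph{spoiled} if more than $\gamma L$ of its variables are blocked, and call $S_0$ \emph{good} if at most $\gamma m$ of its pairs are spoiled.

Each variable of $S_0\times[L]$ is blocked with probability at most $mL\cdot e(\pmb p)\le\gamma^2/4$, by \eqref{eq:mL}. If $S_0$ is not good, then more than $\gamma^2mL$ variables are blocked. By Markov's inequality, this has probability at most $1/4$ over the owners and $S_0$. A second use of Markov's inequality shows that the owners have the following property with probability at least $1/2$.
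\begin{itemize}
\item[(b)] The set $S_0$ is good with probability at least $1/2$.
\end{itemize}
We fix owners that satisfy both (a) and (b). This completes the instance.

\emph{Feasible points.} Let $k:=\lceil(1-\gamma)m\rceil$, so that $d\le k\le N$. Condition $S_0$ on being good, and let $S$ consist of $k$ unspoiled pairs of $S_0$, chosen by a fixed rule. Define $\pmb w^S$ as follows. For each $\omega\in S$, give the unblocked variables of $\omega$ a common value so that they sum to $(1-\gamma)L$. Set all other variables to zero. All values are at most $1$, so $\pmb w^S$ satisfies \eqref{eq:K} with $\pmb x$ and $\pmb z$ the indicator vectors of the edges and nodes of the copy of $H$. The owners of unblocked variables form a stable set. Hence $\pmb w^S\in K^\perp$. If several copies give the same $S$, we keep any one of the resulting points.

Let $I\subseteq\Omega$ with $1\le|I|\le3d$. By Lemma~\ref{lem:graph}, $I\subseteq S_0$ is possible only if $I$ covers at least $|I|/2$ elements of $[Q]$, all of which must lie in the image of the injection. By (b) and \eqref{eq:mL},
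\begin{equation}
\label{eq:Sspread}
\Pr(I\subseteq S)\le2(n_0/Q)^{|I|/2}\le N^{-25|I|}.
\end{equation}

\emph{Objectives.} For $W\subseteq\Omega$, define $\pmb c_W\ge\pmb 0$ by
\[
\pmb c_W^\transp\pmb w:=\frac1L\sum_{\omega\in W}\sum_{l\in[L]}w_{\omega,l},\qquad\text{so that}\qquad\pmb c_W^\transp\pmb w^S=(1-\gamma)|S\cap W|.
\]
Let $\W$ be the family of those $W$ for which every set of $v\le2n$ elements of $[Q]$ contains at most $104v$ pairs of $W$. If $W$ contains each pair independently with probability $1/N$, then $2n\le\sqrt N$ gives
\[
\Pr(W\notin\W)\le\sum_{v=1}^{2n}Q^v\Big(\frac{ev}{208N}\Big)^{104v}\le\sum_{v\ge1}\Big(\frac{e}{208}\Big)^{104v}<\frac12.
\]

We claim that
\begin{equation}
\label{eq:sound}
\pmb c_W^\transp\pmb w\le(1+2\gamma)m/\alpha\qquad\forall\,W\in\W,\ \pmb w\in K^\perp.
\end{equation}
Let $(\pmb w,\pmb x,\pmb z)$ satisfy \eqref{eq:K}, and let $F$ be the stable set formed by the owners of the nonzero variables of $\pmb w$. A pair $\omega$ that is not $F$-rich contributes at most $(1+\gamma)x_\omega/\alpha$ to the objective. Together such pairs contribute at most $(1+\gamma)m/\alpha$.

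By (a), the $F$-rich pairs lie inside a set $Z\subseteq[Q]$ with $|Z|\le2n$. Let $Z_\lambda:=\{i\in Z\mid z_i>\lambda\}$. Since $W\in\W$, the $F$-rich pairs contribute at most
\begin{align*}
\sum_{\{i,j\}\in W,\ i,j\in Z}\min\{z_i,z_j\}
&=\int_0^1\big|\{\omega\in W\mid\omega\subseteq Z_\lambda\}\big|\,d\lambda\\
&\le104\int_0^1|Z_\lambda|\,d\lambda\le104n_0\le\gamma m/\alpha.
\end{align*}
This proves \eqref{eq:sound}.

\emph{The size bound.} Let $R$ be a relaxation of size $s$ with ratio $(1-\varepsilon)\alpha$. Since $m\ge1/\gamma$, we have $k-1\ge(1-2\gamma)m$. For $W\in\W$ and $\pmb w\in R$, inequality \eqref{eq:sound} gives
\[
\pmb c_W^\transp\pmb w\le(1-5\gamma)(1+2\gamma)m\le(1-\gamma)(1-2\gamma)m\le(1-\gamma)(k-1).
\]
Thus the affine function $k-1-\pmb c_W^\transp\pmb w/(1-\gamma)$ is nonnegative on $R$, and its value at $\pmb w^S$ is $k-1-|S\cap W|$. By Lemma~\ref{lem:factor} and \eqref{eq:Sspread}, Proposition~\ref{prop:spread} applies with $r=s+1$. We conclude that $s\ge N^d\ge N^{\theta/2}$.
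\end{proof}

\section{Classes of conflict graphs}
\label{sec:classes}

We now combine the two bounds. The first consequence compares neighborhood branching with all other relaxations, one graph at a time.

\begin{corollary}
\label{cor:optimal}
Fix $1\le\beta<\alpha$ and let $\varepsilon:=1-\beta/\alpha$. Suppose that every packing instance on $G$ of size at most $(n/\varepsilon)^{\kappa_1}$ has a semidefinite relaxation with ratio $\beta$ and size at most $s$. Then a single branching tree with at most $(n+1)\,s^{O(\log^2n)}$ leaves has ratio $\alpha$ for all packing instances on $G$. The implied constant depends only on $\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\tau_\alpha(G)=O(\log s)$. Apply Theorem~\ref{thm:upper}.
\end{proof}

For a class $\G$ of graphs, let $\alpha^*(\G)$ be the infimum of those $\alpha>1$ for which $\tau_\alpha(G)$ is bounded on $\G$ by a polynomial in $\log n$. We set $\alpha^*(\G):=\infty$ if there is no such $\alpha$.

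\begin{corollary}
\label{cor:threshold}
Let $\G$ be any class of graphs, and fix $\beta\ge1$.
\begin{enumerate}
\item If $\beta>\alpha^*(\G)$, then every packing instance of size $M$ on a graph of $\G$ has a linear relaxation with ratio $\beta$ and size $M\exp((\log n)^{O(1)})$.
\item If $\beta<\alpha^*(\G)$, then some family of packing instances of size $n^{O(1)}$ on graphs of $\G$ has no semidefinite relaxations with ratio $\beta$ and size $\exp((\log n)^{O(1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The number $\tau_\alpha(G)$ is nonincreasing in $\alpha$. The first part therefore follows from Theorem~\ref{thm:upper}, and also from the explicit Proposition~\ref{prop:explicit}. For the second part, apply Theorem~\ref{thm:lower} with $\beta<\alpha<\alpha^*(\G)$ and $\varepsilon=1-\beta/\alpha$.
\end{proof}

The threshold can be small even if the graphs have large fractional chromatic number and many maximal stable sets. Take $t$ copies of the matching $t\mathrm K_2$ and join all nodes in different copies. This graph has $\chi_f=2t$ and $t2^t$ maximal stable sets. A vector in $\D_\alpha$ gives each copy mass at most $2/\alpha$, so $\tau_\alpha\le\alpha/(\alpha-2)$ for $\alpha>2$. The uniform vector on one copy shows that $\tau_2\ge2t$. The threshold of this class is therefore $2$.

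\subsection{Disjoint copies and 1-regular conflict graphs}

On disjoint copies of a fixed graph, no relaxation of size $2^{o(n)}$ improves by a constant on the worst-case ratio obtained by dropping the complementarity constraints.

\begin{corollary}
\label{cor:copies}
Fix a graph $H$ with at least one edge, and fix $1\le\beta<\chi_f(H)$. For every packing instance on $tH$, the polytope $K$ is a relaxation with ratio $\chi_f(H)$. For some packing instance of size $t^{O(1)}$ on $tH$, every semidefinite relaxation with ratio $\beta$ has size $2^{\Omega(t)}$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:round}. Let $\alpha=\chi_f(H)$. By Observation~\ref{obs:tau}, the set $\D_\alpha$ of the graph $H$ is nonempty. Place one of its members, scaled by $1/t$, on each copy of $H$. The resulting vector $\pmb p$ lies in the set $\D_\alpha$ of $tH$ and has $e(\pmb p)\le1/t$. Hence $\tau_\alpha(tH)\ge t$, and Theorem~\ref{thm:lower} applies.
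\end{proof}

The case $H=\mathrm K_2$ is the 1-regular conflict graph of \cite{NRT}, where the threshold is $2$. The case $H=\mathrm K_q$ describes $t$ independent special ordered sets of type 1 (SOS1) of size $q$, where the threshold is $q$.

\subsection{Perfect conflict graphs}

For perfect graphs, independent SOS1 constraints are the only obstruction. The next theorem also shows that, up to the usual factor in the exponent, any fixed ratio below $q+1$ is as expensive as the ratio $q$.

\begin{theorem}
\label{thm:perfect}
Fix an integer $q\ge1$ and a number $1\le\beta<q+1$. Let $G$ be a perfect graph, and let $t\ge0$ be the largest integer such that $t\mathrm K_{q+1}$ is an induced subgraph of $G$.
\begin{enumerate}
\item Some branching tree with at most $(n+1)^{(q+1)^2t\ln n+1}$ leaves has ratio $q$ for all packing instances on $G$.
\item For some packing instance of size $n^{O(1)}$ on $G$, every semidefinite relaxation with ratio $\beta$ has size $2^{\Omega(t)}$.
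\end{enumerate}
\end{theorem}

\begin{proof}
Let $\D$ be the convex hull of the uniform distributions on the cliques of size $q+1$; it is empty if $t=0$. A sample from $\pmb p\in\D$ is a uniformly random node of a random such clique. Call two of these cliques \emph{linked} if some edge has one end in each. Cliques that intersect or coincide are linked, because $q+1\ge2$. Hence a family of pairwise unlinked cliques has at most $t$ members.

The theorem of Motzkin and Straus \cite{MS} says that in a graph with stability number at most $t$, two independent samples from any distribution on the nodes are equal or adjacent with probability at least $1/t$. So two independent random cliques are linked with probability at least $1/t$, and $e(\pmb p)\ge1/((q+1)^2t)$. Proposition~\ref{prop:tree} gives a tree of the stated size whose leaf labels contain no clique of size $q+1$. As $G$ is perfect, they induce $q$-colorable graphs, and Lemma~\ref{lem:round} proves the first part.

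The uniform vector on an induced $t\mathrm K_{q+1}$ shows that $\tau_{q+1}(G)\ge t$. The second part follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}
\label{cor:perfect}
Let $\G$ be a class of perfect graphs that is closed under taking induced subgraphs. Let $q^*$ be the supremum of the integers $q\ge2$ such that $t\mathrm K_q\in\G$ for all $t$, with $q^*:=1$ if there is none. If $q^*$ is finite, then every packing instance of size $M$ on a graph of $\G$ has a linear relaxation with ratio $q^*$ and size $Mn^{O(\log n)}$. For every fixed $1\le\beta<q^*$, there are packing instances of size $n^{O(1)}$ on arbitrarily large graphs of $\G$ for which every semidefinite relaxation with ratio $\beta$ has size $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
If $q^*$ is finite, the number $t$ in Theorem~\ref{thm:perfect} with $q=q^*$ is bounded on $\G$. For the lower bound, apply Corollary~\ref{cor:copies} to $H=\mathrm K_q$ for an integer $q$ with $\beta<q\le q^*$.
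\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For packing instances and constant ratios, the number $\tau_\alpha(G)$ determines the logarithm of the worst-case size of a relaxation, up to a factor $O(\log^2n)$ and an arbitrarily small change in the ratio. Within this precision, neighborhood disjunctions are as strong as arbitrary semidefinite relaxations on every conflict graph.

Three questions remain open. Our bounds locate the threshold for quasi-polynomial size, and we do not know the threshold for polynomial size. The factor $\alpha^{-4}$ in Theorem~\ref{thm:lower} makes the lower bound weak when $\alpha$ grows polynomially with $n$. Finally, we do not know the corresponding parameter for instances that have one variable per node and only explicitly listed knapsack constraints.

\end{document}
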